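# Rademacher Risk Bounds: A Proof by a Single Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the general risk bound of Bartlett and Mendelson. The usual argument combines two theorems with separate proofs, McDiarmid's inequality and the symmetrization inequality. We use neither. Instead, we allow each function its own threshold and bound the probability of failure directly, by induction on the sample size. The induction step needs only the convexity of the supremum and a quadratic bound on the exponential function. As examples, we show that changing one line of the proof gives the sharper bound for pattern classification and a recent bound for unbounded losses.

**Keywords:** Error Bounds, Rademacher Averages, Symmetrization, Concentration

## 1. Introduction

A learning algorithm chooses its hypothesis after seeing the data, so a guarantee on its risk is usually obtained by comparing expectations with sample averages over an entire class at once. The price of this uniformity can be measured by how well the class fits random signs.

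**Definition 1** *Let $Z_1,Z_2,\ldots$ be independent, identically distributed elements of a set $\mathcal Z$, and let $\sigma_1,\sigma_2,\ldots$ be uniform random signs, independent of each other and of the $Z_i$. For $h:\mathcal Z\to\mathbb R$, write $\mathbf Eh=\mathbf Eh(Z_1)$ and $\hat{\mathbf E}_nh=\frac1n\sum_{i=1}^nh(Z_i)$. The* Rademacher complexity *of a nonempty class $H$ of such functions, and its one-sided version, are*

$$R_n(H)=\mathbf E\sup_{h\in H}\left|\frac2n\sum_{i=1}^n\sigma_ih(Z_i)\right|,\qquad R_n^+(H)=\mathbf E\sup_{h\in H}\frac2n\sum_{i=1}^n\sigma_ih(Z_i).$$

The following is the main risk bound of Bartlett and Mendelson (2002, Theorem 8). It concerns an input space $\mathcal X$, an output space $\mathcal Y$, and an action space $\mathcal A$ with a distinguished element $0$. The examples are pairs $Z_i=(X_i,Y_i)$, distributed as $(X,Y)$.

**Theorem 2** *Suppose that $\mathcal L,\phi:\mathcal Y\times\mathcal A\to[0,1]$ satisfy $\mathcal L\le\phi$. Given a class $F$ of maps from $\mathcal X$ to $\mathcal A$, put*

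$$\tilde\phi\circ F=\{(x,y)\mapsto\phi(y,f(x))-\phi(y,0):f\in F\}.$$

*For each $n\ge1$ and $0<\delta<1$, with probability at least $1-\delta$, the inequality*

$$\mathbf E\mathcal L(Y,f(X))\le\hat{\mathbf E}_n\phi(Y,f(X))+R_n(\tilde\phi\circ F)+\sqrt{\frac{8\ln(2/\delta)}{n}}$$

*holds simultaneously for all $f\in F$.*

The simplest proof we know of is the streamlined form of the original that appears in current texts (see, for example, Mohri et al., 2018, Theorem 3.3; Bandeira et al., 2026, Theorem 9.5). It studies $\Phi=\sup_h(\mathbf Eh-\hat{\mathbf E}_nh)$ in two stages. First, McDiarmid's inequality (McDiarmid, 1989) shows that $\Phi$ rarely exceeds $\mathbf E\Phi$ by much. That inequality rests on a Doob martingale, Hoeffding's lemma and Markov's inequality. Second, $\mathbf E\Phi$ is bounded by symmetrization (Vapnik and Chervonenkis, 1971; Giné and Zinn, 1984): one introduces a second sample, exchanges points between the samples at random, and separates the samples again.

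There are other routes to concentration. Panchenko (2003) uses a second sample and Talagrand's convex distance inequality on the cube. Steinke and Ullman (2017) obtain a form of McDiarmid's inequality from a stable selection rule. In both cases, the expected supremum must still be compared with the Rademacher complexity.

The proof given here has one stage, and $\mathbf E\Phi$ does not appear in it. We prove a more general statement, in which each function has its own threshold. Revealing one example then merely shifts the thresholds, so the statement lends itself to induction. The random signs, and the factor $2$ in Definition 1, come from writing $\mathbf Eh-h(z)$ as the midpoint of $2\mathbf Eh$ and $-2h(z)$.

The closest earlier work is in online prediction, where backward induction with a randomly completed future goes back to Cover (1965). The function $V_n$ below is an i.i.d. version of the conditional Rademacher complexity that Rakhlin et al. (2012) use as a potential and analyze by a step of sequential symmetrization. Rakhlin and Sridharan (2015) derive tail bounds from regret inequalities, using a tangent sequence and martingale inequalities. Treating one coordinate at a time, with an arbitrary offset inside the supremum, is familiar from proofs of the contraction inequality (Ledoux and Talagrand, 1991; Meir and Zhang, 2003). The quadratic bound on $e^{-u}$ is used as in Maurer (2003). Inequality (2) below is a one-variable case of classical symmetrization, and its midpoint derivation may well be folklore. Our contribution is the combination of these devices into one induction on the failure probability, which we have not seen elsewhere.

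Section 2 proves Theorem 2, with a smaller confidence term, and compares the argument with the usual one. Section 3 gives two variations, which are not needed for Theorem 2.

## 2. Risk Bounds

It is convenient to regard an example as a vector with one coordinate for each function in $H$. Thus we write

$$\xi_i=(h(Z_i))_{h\in H},\qquad\mu=(\mathbf Eh)_{h\in H}.$$

For a bounded vector $a\in\mathbb R^H$, let $\sup a$ denote the supremum of its coordinates. For $n\ge0$, define

$$p_n(a)=\Pr\left\{\sup\Big(a+\sum_{i=1}^n(\mu-\xi_i)\Big)>0\right\},\qquad V_n(a)=\mathbf E\sup\Big(a+2\sum_{i=1}^n\sigma_i\xi_i\Big).$$

So $p_n(a)$ is the probability that $n(\mathbf Eh-\hat{\mathbf E}_nh)$ exceeds the threshold $-a_h$ for some $h$. Like the supremum, $V_n$ is convex, is nondecreasing, and commutes with the addition of constants. As is implicit in the statement and the usual proof of Theorem 2, we take the functions and suprema that occur to be measurable. For the suprema, this is automatic when $H$ is countable.

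**Theorem 3** *Let $H$ be a class of $[0,1]$-valued functions, let $n\ge1$ and let $0<\delta<1$. With probability at least $1-\delta$, for all $h\in H$,*

$$\mathbf Eh\le\hat{\mathbf E}_nh+R_n^+(H)+\sqrt{\frac{2\ln(1/\delta)}{n}}.$$

This is the case of equal thresholds in the following lemma.

**Lemma 4** *If the functions in $H$ take values in $[0,1]$, then for all $n\ge0$, all $\lambda>0$ and all bounded $a$,*

$$p_n(a)\le\exp\left(\lambda V_n(a)+n\lambda^2/2\right).$$

**Proof** For $n=0$, the left side vanishes unless $\sup a>0$, and in that case the right side exceeds $1$.

Assume the claim for $n$. Put $\xi=\xi_{n+1}$ and $D=V_n(a+\mu)-V_n(a+\mu-\xi)$. The coordinates of $\xi$ lie in $[0,1]$, so $D$ does too. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$,

$$\mathbf Ee^{-\lambda D}\le1-\lambda\mathbf ED+\frac{\lambda^2}{2}\mathbf ED^2\le\exp\left(-\lambda\mathbf ED+\frac{\lambda^2}{2}\right).\tag{1}$$

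Conditioning on $Z_{n+1}$, and then using the induction hypothesis and (1), we get

$$\begin{aligned}
p_{n+1}(a)&=\mathbf E\,p_n(a+\mu-\xi)\\
&\le\exp\left(\lambda V_n(a+\mu)+n\lambda^2/2\right)\mathbf Ee^{-\lambda D}\\
&\le\exp\left(\lambda\,\mathbf EV_n(a+\mu-\xi)+(n+1)\lambda^2/2\right).
\end{aligned}$$

Finally, $a+\mu-\xi$ is the midpoint of $a+2\mu$ and $a-2\xi$, so

$$\begin{aligned}
\mathbf EV_n(a+\mu-\xi)&\le\tfrac12V_n(a+2\mu)+\tfrac12\mathbf EV_n(a-2\xi)\\
&\le\tfrac12\mathbf EV_n(a+2\xi)+\tfrac12\mathbf EV_n(a-2\xi)=V_{n+1}(a).
\end{aligned}\tag{2}$$

The second inequality holds because $\mu=\mathbf E\xi$ and a supremum of expectations is at most the expected supremum. The equality is the average over the two values of $\sigma_{n+1}$. ■

**Proof** *(of Theorem 3)* Let $\epsilon=\sqrt{2\ln(1/\delta)/n}$, and set every coordinate of $a$ equal to $-n(R_n^+(H)+\epsilon)$. Then $p_n(a)$ is the probability that the claimed bound fails, and $V_n(a)=-n\epsilon$. Lemma 4 with $\lambda=\epsilon$ gives $p_n(a)\le e^{-n\epsilon^2/2}=\delta$. ■

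**Proof** *(of Theorem 2)* Apply Theorem 3 to $H=\{(x,y)\mapsto\phi(y,f(x)):f\in F\}$. The sum $\sum_i\sigma_i\phi(Y_i,0)$ has mean zero and does not depend on $f$, so

$$R_n^+(H)=R_n^+(\tilde\phi\circ F)\le R_n(\tilde\phi\circ F).$$

The result follows, since $\mathcal L\le\phi$ and $2\ln(1/\delta)\le8\ln(2/\delta)$. ■

To see what has been saved, we list the steps of the usual proof, including those inside McDiarmid's inequality.

| Usual proof | Present proof |
|---|---|
| Check that $\Phi$ has bounded differences, form its Doob martingale, and bound the conditional ranges of the increments | $0\le D\le1$ |
| Prove Hoeffding's lemma | Taylor bound in (1) |
| Iterate the bound on the moment generating function, and apply Markov's inequality | Induction on $p_n$ |
| Introduce a second sample, apply Jensen's inequality, show that random exchanges preserve the joint law, and split the supremum | Convexity, twice, in (2) |

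The argument is still an exponential one: if the induction is unrolled, it describes a supermartingale. The Taylor bound could also replace Hoeffding's lemma in the usual proof. The main saving lies in the first and last rows. The usual proof constructs a martingale that starts at $\mathbf E\Phi$, and then needs a second argument to estimate that starting point. Here the induction runs on the Rademacher average itself, and no exchange of sample points is needed. The cost is that Lemma 4 must be stated for all $a$.

## 3. Examples

Apart from keeping all quantities finite, the range of the functions entered the proof only through (1). Suppose that, for some $v>0$, the variable $D$ always satisfies

$$\mathbf Ee^{-\lambda D}\le\exp\left(-\lambda\mathbf ED+v\lambda^2/2\right)\qquad\text{for all }\lambda>0.\tag{3}$$

The same induction then gives $p_n(a)\le\exp(\lambda V_n(a)+nv\lambda^2/2)$. Taking $\epsilon=\sqrt{2v\ln(1/\delta)/n}$ and $\lambda=\epsilon/v$ in the proof of Theorem 3, we find that with probability at least $1-\delta$, for all $h\in H$,

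$$\mathbf Eh\le\hat{\mathbf E}_nh+R_n^+(H)+\sqrt{\frac{2v\ln(1/\delta)}{n}}.\tag{4}$$

We consider two ways to verify (3).

### 3.1 Pattern Classification

The textbook form of the risk bound has a confidence term half the size of that in Theorem 3. The next result recovers it, together with the classification bound of Bartlett and Mendelson (2002, Theorem 5(b)).

**Theorem 5** *For a class $H$ of $[0,1]$-valued functions, with probability at least $1-\delta$, inequality (4) holds for all $h\in H$ with $v=1/4$. In particular, if $Y$ and the functions in $F$ take values in $\{\pm1\}$, then with probability at least $1-\delta$, for all $f\in F$,*

$$\Pr(Y\ne f(X))\le\hat{\mathbf E}_n\mathbf 1(Y\ne f(X))+\frac{R_n(F)}2+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

Here the Taylor bound gives way to the lemma of Hoeffding (1963), whose standard proof is recalled in Appendix A.

**Lemma 6** *Every random variable $D$ with values in $[0,1]$ satisfies (3) with $v=1/4$.*

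**Proof** *(of Theorem 5)* Lemma 6 gives the first claim. For the second, let $H$ consist of the functions $\mathbf 1(y\ne f(x))=(1-yf(x))/2$. The constant $1/2$ does not affect $R_n^+$. Conditionally on the sample, the variables $-\sigma_iY_i$ are independent uniform signs. Hence $R_n^+(H)=R_n^+(F)/2\le R_n(F)/2$. ■

### 3.2 Unbounded Losses

The Taylor bound requires only that $D$ be nonnegative and have a finite second moment. The proof therefore extends to classes for which $\Phi$ does not have bounded differences, so that McDiarmid's inequality is unavailable. A bound of the following form was recently obtained by Eshima et al. (2026, Corollary 3.14) from a one-sided concentration inequality. Related results based on martingale methods are in Marchina (2021), and the case of a single function is in Maurer (2003).

**Theorem 7** *Let $v>0$, and let $H$ be a countable class of nonnegative functions, each with $\mathbf Eh^2\le v$. Then with probability at least $1-\delta$, inequality (4) holds for all $h\in H$.*

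**Proof** Suppose first that $H$ is finite. Then every vector in $\mathbb R^H$ is bounded, $V_n$ is finite, and $D\ge0$. Let $B=a+\mu+2\sum_{i=1}^n\sigma_i\xi_i$, and let $h^*$ index a largest coordinate of $B$, with ties broken in a fixed order. Since $\sup(B-\xi)\ge\sup B-h^*(Z_{n+1})$,

$$D=\mathbf E\left[\sup B-\sup(B-\xi)\,\middle|\,Z_{n+1}\right]\le\mathbf E\left[h^*(Z_{n+1})\,\middle|\,Z_{n+1}\right].$$

The random function $h^*$ is independent of $Z_{n+1}$, so Jensen's inequality gives $\mathbf ED^2\le\mathbf E\left[h^*(Z_{n+1})^2\right]\le v$. The first inequality in (1) now implies (3), and hence (4).

In general, write $H$ as an increasing union of finite classes $H_k$. Since $R_n^+(H_k)\le R_n^+(H)$, the event that some $h\in H_k$ violates (4) has probability at most $\delta$. These events increase with $k$, so the same is true of their union. ■

## Appendix A. Proof of Lemma 6

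Let $\psi(\lambda)=\ln\mathbf Ee^{-\lambda D}$, so that $\psi(0)=0$ and $\psi'(0)=-\mathbf ED$. The second derivative $\psi''(\lambda)$ is the variance of $D$ under the probability measure with density $e^{-\lambda D-\psi(\lambda)}$. Because $|D-1/2|\le1/2$, this variance is at most $1/4$. Taylor's theorem gives $\psi(\lambda)\le-\lambda\mathbf ED+\lambda^2/8$. ■
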